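# What a stronger penalty identifies in Nonparametric Instrumental Regression: sharp thresholds for two classes of first stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

When an instrumental regression is not identified, penalized estimators target a minimal norm solution. We determine how far that solution can be from the true function, without completeness, source or link conditions.

First, let the first stage be arbitrary, except that the instrument can bring the regressor within root mean square distance $\sigma$ of every point of $\mathbb R^p$. We find the exact worst-case diameter of the identified set among bounded functions with a given bound on their $m$th derivatives. As the order of the penalty grows, every square integrable function of bandwidth less than $\pi/(2\sigma)$ is recovered, and this threshold is sharp. On the unit cube, with small $\sigma$ and sub-Gaussian errors, we obtain the minimax rate. When the identification error dominates, we also obtain its exact asymptotic constant in the interior.

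Second, consider a bounded scalar linear first stage with random intercept and nonnegative random slope, and a continuous instrument of any strength. Suppose the intercept has a limiting law among the most responsive individuals. The threshold is then the smallest modulus $\nu$ of a complex zero of the moment generating function of that law. For functions of exponential type $\tau<\nu<\infty$, the minimax risk is $(\tau/\nu)^{(1+o(1))\log n/(2\log\log n)}$. A Tikhonov estimator of growing order attains it.

*Keywords:* Instrumental variable, Partial identification, Tikhonov regularization, Sobolev penalty, Favard constant, Minimax risk

*JEL classifications:* Primary C14; secondary C26

## 1 Introduction

Nonparametric instrumental regression relates a response $Y$ to $p$ endogenous variables $Z$ and an instrument $W$ through

$$Y=\varphi(Z)+U, \tag{1.1a}$$

$$\mathbb E(U|W)=0. \tag{1.1b}$$

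With $Tg=\mathbb E(g(Z)|W)$, the function $\varphi$ solves

$$T\varphi=\mathbb E(Y|W). \tag{1.2}$$

The solution is unique when $T$ is injective. This is the completeness condition of Newey and Powell (2003), which cannot be tested in general (Canay, Santos, and Shaikh (2013)).

Florens, Johannes, and Van Bellegem (2011) asked what is gained by putting derivatives in the penalty of the Tikhonov estimator, and how this affects identification. Without completeness, they proved rates of convergence to the solution $\varphi_s^+$ of (1.2) with the smallest Sobolev norm of order $s$. Minimal norm solutions have since become a standard target, see Chen and Pouzo (2012), Babii and Florens (2017), Bennett et al. (2023), Meunier et al. (2024) or Shen et al. (2026).

These rates concern the distance from the estimator to $\varphi_s^+$. The economist also needs the distance from $\varphi_s^+$ to $\varphi$, which we call the *identification error*. Santos (2012) gives inference that allows for it, and Freyberger (2017) shows how to bound it from data. We know of no sharp result that says which feature of the first stage governs that error, or when a stronger penalty reduces it.

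We answer both questions for two classes of first stages. In each there is a *critical frequency*, below which a sufficiently strong penalty recovers the true function.

(A) Suppose only that the instrument can bring $Z$ within root mean square distance $\sigma$ of any point of $\mathbb R^p$. Then every bounded $g$ with $Tg=0$ satisfies
$$\|g\|_\infty\le K_m(2\sigma/\pi)^m|g|_m ,$$
where $|g|_m$ bounds the $m$th derivatives and $K_m$ is the Favard constant. Equality occurs for every $m$ and $p$. The worst-case critical frequency is exactly $\pi/(2\sigma)$.

(B) Suppose that $Z$ lies in the unit cube and that a given function of $W$, with density bounded below, predicts it with small conditional error $\sigma$. With sub-Gaussian $U$, the minimax uniform risk for the *true* function is of order $\sigma^m+(\log n/n)^{m/(2m+p)}$. When $\sigma\to0$ and the first term dominates, the constant in (A) is the exact minimax constant in the interior.

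(C) Suppose that the first stage is scalar, bounded and linear, with random coefficients satisfying Assumption 4.1. The instrument may be arbitrarily weak. We compute the critical frequency for each such first stage, and it depends only on the individuals who respond most to the instrument. Below it, a Tikhonov estimator of growing order attains the minimax risk to first order in the exponent.

Several tools come from approximation theory. The proof of (A) uses the comparison theorem of Kolmogorov (1939). When the conditional laws of $Z$ are point masses, its band-limited part is the sampling theorem of Beurling (1966), and our argument follows the proof of that theorem by Olevskii and Ulanovskii (2012). Sun and Zhou (2002) treat compactly supported local averages. Recovery of band-limited functions by splines of growing order is due to Schoenberg (1973), Lyubarskii and Madych (1994) and Pesenson (2001). What we add in (A) is that a second moment bound on arbitrary conditional laws gives the same constants as exact sampling.

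When the slope in (C) is constant, the role of complex zeros is classical in Appell expansions (Boas and Buck (1958)) and in the completeness of location families (Mattner (1993), D'Haultfœuille (2011)). To our knowledge, the results on random slopes, on the penalized solutions and on the minimax risk are new. Han, Lane, and Sokullu (2026) study weak instruments while maintaining completeness.

Sections 2 to 4 treat (A), (B) and (C) in turn. The appendix contains all proofs.

## 2 Identification with an arbitrary first stage

### 2.1 The resolution of an instrument

In this section $Z$ takes values in $\mathbb R^p$ and $W$ in any measurable space.

**Assumption 2.1** (Resolution). *There is a number $0<\sigma<\infty$ such that*
$$\operatorname{ess\,inf}\ \mathbb E(|Z-x|^2\,|\,W)\le\sigma^2\qquad\text{for every }x\in\mathbb R^p.$$

EXAMPLE 2.1. The assumption holds if $\mathbb E(Z|W)$ has support $\mathbb R^p$ and $\mathbb E(|Z-\mathbb E(Z|W)|^2|W)\le\sigma^2$. Otherwise the law of the first-stage residual may depend on $W$ in any way. The assumption also allows an instrument with countably many values.

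Let $g$ be continuous on a convex set and let $m\ge1$ be an integer. We write $|g|_m$ for the smallest $M$ such that, along every line segment, $g$ has a weak $m$th derivative bounded by $M$. A bounded function on $\mathbb R^p$ has *bandwidth at most $\tau$* if its Fourier transform is supported in $\{|\xi|\le\tau\}$. We call $g$ a *null function* if $Tg=0$.

The Euler splines and the Favard constants are
$$e_m(t)=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(m+1)}\cos((2j+1)t)}{(2j+1)^{m+1}},\qquad K_m=e_m(0).$$
Thus $K_1=\pi/2$, $K_2=\pi^2/8$ and $K_m\to4/\pi$.

**Theorem 2.1.** *Let Assumption 2.1 hold and let $g$ be bounded and continuous.*

*(i) If $Tg=0$, then for every $m\ge1$*
$$\|g\|_\infty\le K_m\Big(\frac{2\sigma}{\pi}\Big)^m|g|_m. \tag{2.1}$$

*(ii) If $g$ has bandwidth at most $\tau<\pi/(2\sigma)$, then*
$$\|g\|_\infty\le\frac{\|Tg\|_\infty}{\cos(\tau\sigma)}. \tag{2.2}$$

*(iii) There is a first stage satisfying Assumption 2.1 for which, for every such $m$ and $\tau$, each inequality is an equality at some $g\ne0$. That first stage has a nonzero null function of bandwidth $\pi/(2\sigma)$.*

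**Remark 2.1.** **(i)** The bounded solutions of (1.2) with $|\varphi|_m\le M$ form a set of diameter at most $2K_mM(2\sigma/\pi)^m$. This is the exact worst case.

**(ii)** By (2.2), the problem is identified and well-posed on the infinite-dimensional space of bounded functions of bandwidth at most $\tau$.

**(iii)** The extremal first stage is additive, with a two-point residual. Adding a small independent Normal residual preserves its null functions. The constant in (2.1) therefore cannot be improved by assuming a smooth positive density.

### 2.2 The effect of the order of the penalty

For an integer $s>p/2$, let $\mathcal H^s$ be the space of bounded continuous functions on $\mathbb R^p$ with
$$\|g\|_s^2:=\sum_{|\beta|=s}\frac{s!}{\beta!}\int(\partial^\beta g)^2<\infty .$$
Let $\varphi_s^+$ minimize $\|g\|_s$ over the solutions of (1.2) in $\mathcal H^s$. Only derivatives of order $s$ are penalized, so $\varphi_s^+$ does not depend on a common rescaling of the regressors.

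**Theorem 2.2.** *Let Assumption 2.1 hold and let $0<\lambda<\pi/(2\sigma)$. There is a constant $C=C(p,\sigma,\lambda)$ such that, for every integer $s>p/2$ and every $\varphi\in\mathcal H^s$, the solution $\varphi_s^+$ exists, is unique, and satisfies*
$$\|\varphi_s^+-\varphi\|_\infty\le C\lambda^{-s}\|\varphi\|_s .$$
*If $\varphi\in L^2(\mathbb R^p)$ has bandwidth at most $\tau<\pi/(2\sigma)$, then*
$$\limsup_{s\to\infty}\|\varphi_s^+-\varphi\|_\infty^{1/s}\le\frac{2\sigma\tau}{\pi}<1 .$$
*For every $\tau>\pi/(2\sigma)$, there are a first stage satisfying Assumption 2.1 and a nonzero $\varphi\in L^2(\mathbb R^p)$ of bandwidth at most $\tau$ such that $\varphi_s^+=0$ for all $s$.*

## 3 Estimation of the true function with an unknown operator

We now observe $n$ independent copies $(Y_i,Z_i,W_i)$, with $Z\in[0,1]^p$. No boundary condition is imposed on $\varphi$. The order $m\ge1$ is fixed, and we assume
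$$\mathbb E(e^{tU}|W)\le e^{t^2/2}\qquad\text{for all }t\in\mathbb R. \tag{3.1}$$

### 3.1 A finite sample bound

Inequalities such as (2.1) hold for arbitrary conditional laws. They can therefore be applied to the empirical ones, and no bound on $\|\hat T-T\|$ is needed.

Fix sets $C_1,\dots,C_N$ of instrument values and a level $\eta\in(0,1)$. Let $n_j$ be the number of $W_i$ in $C_j$, and ignore the sets with $n_j=0$. Write $\bar Y_j$ and $\hat T_jg$ for the averages of $Y_i$ and $g(Z_i)$ over $W_i\in C_j$. Define
$$\delta_j=\sqrt{\frac{2\log(2N/\eta)}{n_j}},\qquad\delta=\max_j\delta_j,\qquad\hat\sigma^2=\sup_{x\in[0,1]^p}\min_j\hat T_j(|\cdot-x|^2).$$
Let $\mathcal F$ be the set of continuous $g$ with $|\hat T_jg-\bar Y_j|\le\delta_j$ for all $j$. The penalized estimator, written in discrepancy form, is
$$\hat\varphi\in\arg\min_{g\in\mathcal F}|g|_m. \tag{3.2}$$
If a bound $M$ on $|\varphi|_m$ is known, we also form a band. Its ends at $x$ are the infimum and the supremum of $g(x)$ over $g\in\mathcal F$ with $|g|_m\le M$.

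**Theorem 3.1.** *There is a constant $\sigma_0=\sigma_0(m,p)\in(0,1/2]$ with the following property. Assume (3.1) and $|\varphi|_m\le M$. For any first stage, with probability at least $1-\eta$, both of the following hold.*

*(i) The band contains $\varphi$ everywhere.*

*(ii) If $\hat\sigma\le\sigma_0$, the half-width of the band is at most $2\delta+M(\hat\sigma/\sigma_0)^m$, the minimum in (3.2) is attained, and*
$$\|\hat\varphi-\varphi\|_\infty\le4\delta+2|\varphi|_m(\hat\sigma/\sigma_0)^m .$$

The only condition on the first stage is $\hat\sigma\le\sigma_0$, and it can be checked in the sample.

### 3.2 The minimax risk

Given a class of models and a set $S$, let $\rho_n(S)$ be the infimum of the $\rho$ for which some estimator $\tilde\varphi$ satisfies
$$P\Big(\sup_S|\tilde\varphi-\varphi|\le\rho\Big)\ge3/4$$
in every model of the class.

Let $X\in[0,1]^p$ be a given function of $W$, such as a first-stage fit obtained from a separate sample. Fix $M>0$ and $c_0\in(0,1]$. The class $\mathcal P(\sigma)$ consists of the models (1.1) that satisfy (3.1) and $|\varphi|_m\le M$, in which $X$ has a density at least $c_0$ and
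$$\mathbb E(|Z-X|^2|W)\le\sigma^2 .$$
Put $h_n=1/\lceil(n/\log n)^{1/(2m+p)}\rceil$. Take $\eta=1/n$, and let the $C_j$ be the events that $X$ falls in each cube of the grid of side $h_n$.

**Theorem 3.2.** *Consider the class $\mathcal P(\sigma)$.*

*(i) For $n$ large, uniformly in $0\le\sigma\le\sigma_0/2$,*
$$\rho_n([0,1]^p)\asymp\sigma^m+(\log n/n)^{m/(2m+p)} .$$
*The estimator (3.2) attains this order without knowledge of $\sigma$ or $M$.*

*(ii) Let $S\subset(0,1)^p$ be a closed cube of positive volume. If $\sigma=\sigma_n\to0$ and $\sigma_n/h_n\to\infty$, then*
$$\rho_n(S)=(1+o(1))\,K_mM\Big(\frac{2\sigma_n}{\pi}\Big)^m ,$$
*and the midpoint of the band attains this value.*

**Remark 3.1.** **(i)** When $\sigma\lesssim h_n$, the rate is that of exogenous regression, although $\varphi$ need not be identified.

**(ii)** The minimal $L^2$ norm solution does not have this accuracy. Let $W=X$ be uniform, and draw $Z$ uniformly from the cell containing $X$ in a grid with cell diameter of order $\sigma$. That solution is then the cell average of $\varphi$, so its error is of order $\sigma$ for any nonconstant linear $\varphi$. Penalizing $m$ derivatives reduces this to $\sigma^m$.

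## 4 A linear first stage with an instrument of any strength

The preceding results need an instrument that moves $Z$ over its whole range. With a linear first stage, an arbitrarily small range of variation suffices. In this section $Z$ and $W$ are scalar.

### 4.1 The critical frequency

**Assumption 4.1.** *We have $Z=A+BW$, where $A$, $B$ and $W$ are bounded and $(A,B)$ is independent of $W$. The slope satisfies $B\ge0$ and $b:=\operatorname{ess\,sup}B>0$. The instrument has a density bounded away from zero on some interval $[-h_0,h_0]$. The laws*
$$\mu_k(\cdot)=\mathbb E\big(B^k\mathbf 1\{A\in\cdot\}\big)/\mathbb E(B^k)$$
*converge weakly to a law $\mu$ as $k\to\infty$.*

The limit $\mu$ is the law of the intercept among the most responsive individuals. If $P(B=b)>0$, it exists and equals the law of $A$ given $B=b$. Define
$$\nu=\inf\Big\{|\zeta|:\ \zeta\in\mathbb C,\ \int e^{\zeta a}\mu(da)=0\Big\}\in(0,\infty].$$
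By Hadamard's factorization theorem, $\nu=\infty$ exactly when $\mu$ is a point mass.

EXAMPLE 4.1. Let $Z=W+V$ with $V$ independent of $W$. If $V=\pm\sigma$ with equal probabilities, then $\nu=\pi/(2\sigma)$. If $V$ is uniform on $[-\sigma,\sigma]$, then $\nu=\pi/\sigma$.

EXAMPLE 4.2. Let $Z=W+(1+\gamma W)V$, with $V$ independent of $W$, $|V|\le1$ and $0<\gamma<1$. Then $\mu$ is the point mass at $\operatorname{ess\,sup}V$, so $\nu=\infty$ however small the heteroskedasticity $\gamma$ is.

Let $I$ be the smallest compact interval containing the support of $Z$. From now on $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $L^2$ and uniform norms on $I$. Let $\varphi_s^+$ minimize $\|g^{(s)}\|$ over the solutions of (1.2) in $H^s(I)$. Define the worst identification error and the functions of exponential type $\tau$ by
$$\varepsilon_s=\sup_{\|\varphi^{(s)}\|\le1}\|\varphi_s^+-\varphi\|_\infty,\qquad\Phi_\tau=\{g:\ \|g^{(k)}\|_\infty\le\tau^k\text{ for all }k\ge0\}.$$

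**Theorem 4.1.** *Under Assumption 4.1, $\varphi_s^+$ exists and is unique for every $s\ge1$ and $\varphi\in H^s(I)$, and*
$$\lim_{s\to\infty}\varepsilon_s^{1/s}=1/\nu .$$
*If $\tau<\nu$, then $\varphi_s^+\to\varphi$ geometrically fast, uniformly over $\varphi\in\Phi_\tau$. If $\tau>\nu$, then $\Phi_\tau$ contains a nonzero null function.*

In particular, completeness fails whenever $\mu$ is not a point mass. Above the critical frequency, a stronger penalty can increase the error without bound.

**Proposition 4.1.** *In Assumption 4.1, let $B=1$, let $A$ be nondegenerate, and let the support of $W$ be an interval. Take $\varphi(z)=e^{\zeta z}$. For every real $\zeta$ outside a discrete set,*
$$\lim_{s\to\infty}\|\varphi_s^+-\varphi\|_\infty^{1/s}=|\zeta|/\nu .$$

### 4.2 Tikhonov regularization with a penalty of growing order

Set
$$\ell_n=\frac{\log n}{2\log\log n},\qquad\kappa_n=(\log\log n)^{-1/2},\qquad s=\lfloor(1-2\kappa_n)\ell_n\rfloor,\qquad\alpha=n^{\kappa_n-1}.$$
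With $d=1/(s\log s)$, take as sets $C_j$ the intervals $[jd,(j+1)d)$, $j\in\mathbb Z$, that lie in $[-h_0,h_0]$. The estimator is
$$\hat\varphi_\alpha^s=\arg\min_{g\in H^s(I)}\Big\{\sum_j(\hat T_jg-\bar Y_j)^2+\alpha\|g^{(s)}\|^2\Big\}. \tag{4.1}$$
It uses $h_0$ and $I$. It does not use $\tau$, $\nu$ or the law of $(A,B)$.

**Theorem 4.2.** *Fix a first stage satisfying Assumption 4.1, and let $0<\tau<\nu$. Over the models (1.1) with this first stage, $\varphi\in\Phi_\tau$ and $\mathbb E(U^2|W)\le1$,*
$$\lim_{n\to\infty}\rho_n(I)^{1/\ell_n}=\tau/\nu .$$
*The estimator (4.1) attains this limit. The lower bound applies also to estimators that know the first stage.*

**Remark 4.1.** **(i)** The limit does not depend on $h_0$ or on the variance of the instrument.

**(ii)** When $\nu<\infty$, the risk tends to zero faster than every power of $1/\log n$ and more slowly than every power of $1/n$. The null functions outside $\Phi_\tau$ thus rule out polynomial rates, even though $\varphi$ is entire and identified within $\Phi_\tau$.

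## 5 Discussion

In a nonidentified model, the order of the penalty changes what is estimated. For both classes of first stages, its effect is governed by the frequency of $\varphi$ relative to a critical frequency of the instrument. Below that frequency, raising the order removes the identification error geometrically. Above it, the error can grow geometrically (Proposition 4.1).

The results have limits. Sections 2 and 3 describe the worst first stage with a given resolution, and a particular one, such as the Normal, may identify much more. Section 2 needs large support and Section 3 a strong instrument. Section 4 is exact for each first stage and allows weak instruments, but it is univariate and relies on linearity. We do not know the critical frequency of a weak instrument with a general nonlinear first stage.

## A Proofs

The letter $C$ denotes constants that may change from line to line. We use the following standard properties of $e_m$ for $m\ge1$. It is even and strictly decreasing on $[0,\pi]$, and it is concave on $[-\pi/2,\pi/2]$. Moreover,
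$$e_m(t+\pi)=-e_m(t),\qquad|e_m^{(m)}|=1\text{ a.e.},\qquad-e_m'(t)=e_{m-1}(t-\pi/2).$$

We also use two classical results on a real function $h$ on $\mathbb R$.

- *Comparison theorem* (Kolmogorov (1939); see Korneichuk (1991)). Let $m\ge2$ and $\psi(t)=M\lambda^{-m}e_m(\lambda t)$. If $\|h\|_\infty\le\|\psi\|_\infty$, $\|h^{(m)}\|_\infty\le M$ and $h(t)=\psi(u)$, then $|h'(t)|\le|\psi'(u)|$.
- *Duffin and Schaeffer (1937).* If $|h|\le a$ and $h$ has bandwidth at most $\tau$, then $h'^2+\tau^2h^2\le\tau^2a^2$.

Say that $g$ is *$(\sigma,\delta)$-null on $D$* if, for every $x\in D$, there is a probability $P_x$ on $D$ with
$$\int|z-x|^2P_x(dz)\le\sigma^2\qquad\text{and}\qquad\Big|\int g\,dP_x\Big|\le\delta .$$

**Lemma A.1.** *Let $g$ be continuous and $(\sigma,\delta)$-null on $\mathbb R^p$, with $0<a=\|g\|_\infty<\infty$. Then*
$$a\,E(\min\{\lambda\sigma,\pi\})\le\delta$$
*in each of the following cases:*

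*1. $|g|_m<\infty$, $E=e_m/K_m$ and $\lambda=(K_m|g|_m/a)^{1/m}$;*

*2. $g$ has bandwidth at most $\lambda$, and $E=\cos$.*

*Proof.* If $\lambda=0$, then $g$ is constant and the claim is clear. Otherwise, note that $E$ maps $[0,\pi]$ bijectively onto $[-1,1]$. Define a continuous $\theta:\mathbb R^p\to[0,\pi]$ by $g=aE(\theta)$.

The function $\theta$ is $\lambda$-Lipschitz. For $m=1$ this holds because $E$ is affine on $[0,\pi]$. In the other cases, restrict $g$ to a line and apply the relevant classical result. It gives $|g'|\le a\lambda|E'(\theta)|$. Hence $|\theta'|\le\lambda$ on the open set where $0<\theta<\pi$, which suffices by continuity.

Next, $-E'(t)/t$ is nonincreasing on $(0,\pi)$. Indeed, $-E'$ is a positive constant when $m=1$. In the other cases it is concave and vanishes at $0$. It follows that $\Psi(y)=E(\min\{\sqrt y,\pi\})$ is convex and nonincreasing on $[0,\infty)$.

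Changing the sign of $g$ if necessary, assume $\sup g=a$. Given $\epsilon>0$, choose $x$ with $\theta(x)\le\epsilon$. Then $g(z)\ge a\Psi((\epsilon+\lambda|z-x|)^2)$ for all $z$. The inequalities of Jensen and Minkowski give
$$\delta\ge\int g\,dP_x\ge a\Psi\Big(\int(\epsilon+\lambda|z-x|)^2P_x(dz)\Big)\ge a\Psi\big((\epsilon+\lambda\sigma)^2\big).$$
Let $\epsilon\to0$. □

**Proof of Theorem 2.1.** Let $\sigma'>\sigma$. For each $x$, the event $\{\mathbb E(|Z-x|^2|W)\le\sigma'^2\}$ has positive probability. Take for $P_x$ the law of $Z$ given that event. This shows that $g$ is $(\sigma',\|Tg\|_\infty)$-null.

Apply Lemma A.1 and let $\sigma'\downarrow\sigma$. Case 2 gives (ii). In case 1 with $Tg=0$, we must have $\lambda\sigma\ge\pi/2$, because $e_m>0$ on $[0,\pi/2)$. This is (2.1).

For (iii), let $W$ be standard Normal in $\mathbb R^p$ and let $u$ be the first coordinate vector. Put $Z=W\pm\sigma u$, with an independent fair sign. Since $e_m(t+\pi)=-e_m(t)$, the function $e_m(\pi z_1/(2\sigma))$ is null, and it gives equality in (2.1). Also $T$ maps $\cos(\tau z_1)$ to $\cos(\tau\sigma)\cos(\tau W_1)$. This gives equality in (2.2), and a null function at $\tau=\pi/(2\sigma)$. □

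**Proof of Theorem 2.2.** Choose $\lambda<\lambda_1<\pi/(2\sigma)$. Take an even Schwartz function $\psi$ whose Fourier transform has values in $[0,1]$, equals $1$ for $|\xi|\le\lambda$, and vanishes for $|\xi|\ge\lambda_1$.

For $g\in\mathcal H^s$, put $g_1=\psi*g$ and $g_2=g-g_1$. Away from the origin, the Fourier transform of $g$ is a function whose product with $|\xi|^s$ has $L^2$ norm $(2\pi)^{p/2}\|g\|_s$. By the Cauchy–Schwarz inequality and $2s-p\ge1$,
$$\|g_2\|_\infty\le\|g\|_s\Big(\int_{|\xi|\ge\lambda}|\xi|^{-2s}d\xi\Big)^{1/2}\le C\lambda^{-s}\|g\|_s .$$
If $Tg=0$, then (2.2) gives $\cos(\lambda_1\sigma)\|g_1\|_\infty\le\|Tg_2\|_\infty\le\|g_2\|_\infty$. Therefore
$$\|g\|_\infty\le C\lambda^{-s}\|g\|_s\qquad\text{for all null }g\in\mathcal H^s. \tag{A.1}$$

By (A.1), the null functions in $\mathcal H^s$ form a Hilbert space under $\|\cdot\|_s$. Hence $\varphi_s^+$ exists and is unique, and $\varphi-\varphi_s^+$ is the orthogonal projection of $\varphi$ on that space. This projection has norm at most $\|\varphi\|_s$, so (A.1) gives the first bound. The second follows from $\|\varphi\|_s\le\tau^s\|\varphi\|_{L^2}$ on letting $\lambda\uparrow\pi/(2\sigma)$.

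For the last claim, take an everywhere positive $\omega\in L^2$ of bandwidth at most $\tau-\pi/(2\sigma)$. One is obtained by convolving the square of a Schwartz function of small bandwidth with a Normal density. Put $\varphi(z)=\omega(z)\cos(\pi z_1/(2\sigma))$. Let $W$ be standard Normal, and let $Z=W\pm\sigma u$ with conditional probabilities proportional to $1/\omega(W\pm\sigma u)$. Then Assumption 2.1 holds and $T\varphi=0$, so $\varphi_s^+=0$. □

**Lemma A.2.** *There is a constant $\sigma_0=\sigma_0(m,p)\in(0,1/2]$ such that the following hold on $D=[0,1]^p$.*

*1. If $g$ is $(\sigma,\delta)$-null, $|g|_m<\infty$ and $\sigma\le\sigma_0$, then $\|g\|_\infty\le2\delta+(\sigma/\sigma_0)^m|g|_m$.*

*2. Let $g_n$ be $(\sigma_n,\delta_n)$-null with $|g_n|_m\le M$, where $0<\sigma_n\to0$ and $\delta_n=o(\sigma_n^m)$. Then, for compact $S\subset(0,1)^p$,*
$$\limsup_n\ \sigma_n^{-m}\sup_S|g_n|\le K_mM(2/\pi)^m .$$

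*Proof.* Apply the interpolation inequality for derivatives on $[0,1]$ in each coordinate. It gives a constant $C_1=C_1(m,p)\ge1$ with
$$|g|_1\le C_1\big(t^{-1}\|g\|_\infty+t^{m-1}|g|_m\big),\qquad0<t\le1. \tag{A.2}$$
Comparing $g(x)$ with $\int g\,dP_x$ gives $\|g\|_\infty\le\delta+\sigma|g|_1$, which settles the case $\sigma=0$. Otherwise set $\sigma_0=1/(2C_1)$ and $t=\sigma/\sigma_0$. Then $\sigma|g|_1\le(\|g\|_\infty+t^m|g|_m)/2$, and part 1 follows.

For part 2, let $x_n$ maximize $|g_n|$ on $S$, and put $G_n(y)=\sigma_n^{-m}g_n(x_n+\sigma_ny)$. The domains of the $G_n$ eventually contain every compact set. By part 1 and (A.2), these functions are uniformly bounded and uniformly Lipschitz. Every subsequence thus has a further subsequence converging locally uniformly to a bounded $G$ on $\mathbb R^p$ with $|G|_m\le M$.

Fix $y$. After rescaling, the laws $P_{x_n+\sigma_ny}$ have second moment about $y$ at most $1$, so they are tight. Any weak limit has the same moment bound and integrates $G$ to zero. Hence $G$ is $(1,0)$-null. Lemma A.1 gives $|G(0)|\le K_mM(2/\pi)^m$. □

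**Proof of Theorem 3.1.** Condition on $W_1,\dots,W_n$. By (3.1), the average of the $U_i$ in $C_j$ exceeds $\delta_j$ in absolute value with probability at most $\eta/N$. So $\varphi\in\mathcal F$ with probability at least $1-\eta$, which gives (i).

For any $g_1,g_2\in\mathcal F$, the function $(g_1-g_2)/2$ is $(\hat\sigma,\delta)$-null, with the empirical laws as the $P_x$. Lemma A.2 then bounds the half-width of the band.

With $g_2=\varphi$, the same lemma and (A.2) show that a minimizing sequence for (3.2) is bounded and equicontinuous. The set $\mathcal F$ is closed and $|\cdot|_m$ is lower semicontinuous under uniform convergence, so the minimum is attained. Finally, $|\hat\varphi|_m\le|\varphi|_m$, and Lemma A.2 applied to $(\hat\varphi-\varphi)/2$ gives the error bound. □

**Proof of Theorem 3.2.** *Upper bounds.* We have $nh_n^p\asymp h_n^{-2m}\log n$. By Chernoff's bound, all $n_j$ are at least $c_0nh_n^p/2$ with probability tending to one. On that event, $\delta\le Ch_n^m$.

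Given the $W_i$, the variables $|Z_i-X_i|^2$ are independent and lie in $[0,p]$. Their means are at most $\sigma^2$ and their variances at most $p\sigma^2$. By Bernstein's inequality, their average over $C_j$ is at most
$$\Big(\sigma+\sqrt{2p\log n/n_j}\Big)^2$$
except with probability $n^{-2}$. Every $x$ lies in a grid cube of diameter $\sqrt p\,h_n$. Hence $\hat\sigma\le\sigma+Ch_n$ with probability tending to one, uniformly over the class.

Theorem 3.1 now gives the upper bound in (i). For (ii), the error of the midpoint is at most the half-width of the band. That half-width is at most the supremum on $S$ of the $(\sigma_n+Ch_n,Ch_n^m)$-null functions with $|g|_m\le M$. Part 2 of Lemma A.2 bounds this supremum, since $h_n=o(\sigma_n)$.

*Lower bounds.* The class contains exogenous Normal regression with $Z=X=W$ uniform. The lower bound of Stone (1982) for uniform loss with $m$ bounded derivatives gives the term $(\log n/n)^{m/(2m+p)}$.

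For the other term, let $\sigma>0$, $k=\lceil1/(2\sigma)\rceil$ and $g(z)=M(\pi k)^{-m}e_m(\pi kz_1)$. Let $W=X$ be uniform. Obtain $Z$ by adding $\pm1/(2k)$ to $X_1$, with an independent fair sign, and reflecting at $0$ and $1$. Then $|Z-X|\le\sigma$. The function $g$ is invariant under both reflections, so $Tg=0$.

Put $Y=0$ and suppose $\|g\|_\infty\le1$. By Hoeffding's lemma, both $\varphi=g$ and $\varphi=-g$ define models in $\mathcal P(\sigma)$, and they have the same observable law. Therefore $\rho_n(S)\ge\sup_S|g|$.

For $S=[0,1]^p$, and for any fixed cube once $\sigma$ is small, this supremum is $K_mM(\pi k)^{-m}$. Since $k\sim1/(2\sigma)$ as $\sigma\to0$, (ii) follows. For (i), use $k\asymp1/\sigma$, after dividing $g$ by a constant if needed to ensure $\|g\|_\infty\le1$. □

For the results of Section 4, define on the complex space $C(I)$
$$J_kh(z)=\int\!\!\int_a^zh(t)\,dt\,\mu_k(da),$$
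and define $J$ in the same way with $\mu$. Thus $J_kh$ is the antiderivative of $h$ with $\mu_k$-mean zero. These operators also map $L^2(I)$ into $C(I)$, with norm at most $|I|^{1/2}$.

For $g\in H^s(I)$, put $R(w)=\mathbb E\,g(A+Bw)$, so that $Tg=R(W)$. For $k<s$, differentiation under the expectation gives
$$c_k:=\int g^{(k)}d\mu_k=R^{(k)}(0)/\mathbb E(B^k).$$
Iterating $g^{(k)}=c_k+J_kg^{(k+1)}$ yields
$$g=\sum_{k<s}c_k\,J_0\cdots J_{k-1}1+J_0\cdots J_{s-1}g^{(s)}. \tag{A.3}$$

**Lemma A.3.** *Let Assumption 4.1 hold.*

*1. For $0<\lambda<\nu$, there is a constant $C$ such that $\|J_i\cdots J_{i+k-1}\|\le C\lambda^{-k}$ on $C(I)$, for all $i$ and $k$.*

*2. For $\tau>\nu$, the class $\Phi_\tau$ contains a nonzero null function.*

*Proof.* The operator $J$ is compact. The equation $Jh=h/\zeta$ holds exactly when $h'=\zeta h$ and $\int h\,d\mu=0$. So the nonzero eigenvalues of $J$ are the reciprocals of the zeros of $\int e^{\zeta a}\mu(da)$, and its spectral radius is $1/\nu$. Also $\|J_k-J\|$ is at most the Wasserstein distance between $\mu_k$ and $\mu$, which tends to zero.

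For part 1, choose $L$ with $\|J^L\|<\lambda^{-L}$. For all large $i$, the product $J_i\cdots J_{i+L-1}$ then has norm at most $\lambda^{-L}$. Split a general product into such blocks and a bounded number of other factors, each of norm at most $|I|$.

For part 2 we use a Perron-type fixed point argument. Lower $\tau$ if necessary, keeping $\tau>\nu$, so that $Q=\tau J$ has no eigenvalue on the unit circle. Let $\Pi$ be the spectral projection of $Q$ for the eigenvalues outside that circle, and let $\Pi'$ be the complementary projection. Then $\Pi\ne0$, the operator $Q$ is invertible on the range of $\Pi$, and
$$\sum_{i\ge0}\|Q^i\Pi'\|+\sum_{i\ge0}\|Q^{-i}\Pi\|<\infty .$$

Fix $v\ne0$ in the range of $\Pi$. For bounded sequences $(x_k)_{k\ge k_0}$ in $C(I)$, put $y_j=\tau(J_j-J)x_{j+1}$ and consider the equations
$$x_k=Q^{k_0-k}v+\sum_{j\ge k}Q^{j-k}\Pi'y_j-\sum_{k_0\le j<k}Q^{j-k}\Pi y_j .$$
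For $k_0$ large, the right side is a contraction in the supremum norm, so there is a bounded solution. It satisfies $\Pi x_{k_0}=v\ne0$. It also satisfies $x_k-Qx_{k+1}=y_k$, that is,
$$x_k=\tau J_kx_{k+1}.$$
Use this last relation to define $x_k$ for $k<k_0$, and put $g=x_0$.

Then $g^{(k)}=\tau^kx_k$. Hence $g\ne0$, $\|g^{(k)}\|_\infty\le C\tau^k$, and $\int g^{(k)}d\mu_k=0$ for every $k$. For $w$ in the support of $W$, Taylor's formula gives
$$\mathbb E\,g(A+Bw)=\sum_{k\ge0}\frac{w^k}{k!}\,\mathbb E(B^k)\int g^{(k)}d\mu_k=0 .$$
A suitable multiple of the real or imaginary part of $g$ is the required function. □

**Proof of Theorem 4.1.** Let $g\in H^s(I)$ be null. Then $R$ vanishes on $[-h_0,h_0]$, so all $c_k$ vanish. By (A.3) and Lemma A.3,
$$\|g\|_\infty\le C\lambda^{-s}\|g^{(s)}\|\qquad\text{for every }0<\lambda<\nu .$$
As in the proof of Theorem 2.2, $\varphi_s^+$ exists and is unique, and $\varepsilon_s\le C\lambda^{-s}$. For $\varphi\in\Phi_\tau$, the error is thus at most $C(\tau/\lambda)^s$.

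For $\tau>\nu$, take as $\varphi$ the null function of Lemma A.3. Then $\varphi_s^+=0$, so $\varepsilon_s\ge\|\varphi\|_\infty|I|^{-1/2}\tau^{-s}$. Let $\lambda\uparrow\nu$ and, if $\nu<\infty$, let $\tau\downarrow\nu$. □

**Proof of Proposition 4.1.** Here $J_k=J$ for all $k$, and $\nu<\infty$. Let $\mathcal N$ be the closed subspace of those $h\in L^2(I)$ with $\mathbb E\,h(A+w)=0$ for almost every $w$ in the support of $W$. Let $P_{\mathcal N}$ be the orthogonal projection on it.

If $g\in H^s(I)$ is null, then $g^{(s)}\in\mathcal N$ and $g=J^sg^{(s)}$. Conversely, if $h\in\mathcal N$, then $w\mapsto\mathbb E\,(Jh)(A+w)$ has derivative zero and vanishes at $0$, so $Jh$ is null. The null functions in $H^s(I)$ are therefore exactly $J^s\mathcal N$. With $u_\zeta(z)=e^{\zeta z}$, this gives
$$\varphi-\varphi_s^+=\zeta^sJ^sP_{\mathcal N}u_\zeta .$$

Let $\zeta_1$ be a zero of modulus $\nu$, and let $\Pi$ be the spectral projection of $J$ at $1/\zeta_1$ on complex $L^2(I)$. The map $\zeta\mapsto\Pi P_{\mathcal N}u_\zeta$ is entire and equals $u_{\zeta_1}$ at $\zeta_1$. It thus vanishes only on a discrete set.

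Outside that set, $\|J^s\Pi P_{\mathcal N}u_\zeta\|^{1/s}\to1/\nu$, because $1/\zeta_1$ is the only eigenvalue of $J$ on the finite-dimensional range of $\Pi$. Since $\Pi$ is bounded and commutes with $J$, the lower limit in the proposition is at least $|\zeta|/\nu$. Theorem 4.1 bounds the upper limit. □

**Lemma A.4.** *Let Assumption 4.1 hold and let $0<\lambda<\nu$. Put $T_jg=\mathbb E(g(Z)|W\in C_j)$, for the intervals $C_j$ of length $d=1/(s\log s)$. There is a constant $C$ such that, for all large $s$ and all $g\in H^s(I)$,*
$$\|g\|_\infty+\|g'\|_\infty\le C\lambda^{-s}\|g^{(s)}\|+(Cs\log s)^s\max_j|T_jg| .$$

*Proof.* Put $\Delta=\max_j|T_jg|$ and $h=2sd=2/\log s$. Take $s$ so large that $h\le h_0$, $bh\le1/2$ and $bh\lambda\le1/2$.

For $0\le i<s$, continuity gives a point $\xi_i$ in the closure of $C_{2i}$ with $R(\xi_i)=T_{2i}g$. These points lie in $[0,h]$ and satisfy $|\xi_i-\xi_l|\ge|i-l|d$. For $k<s$, the divided difference of $R$ at $\xi_0,\dots,\xi_k$ is therefore bounded by
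$$\sum_{i=0}^k\frac{\Delta}{d^k\,i!\,(k-i)!}=\frac{\Delta(2/d)^k}{k!}.$$
So $|R^{(k)}|\le\Delta(2/d)^k$ at some point of $[0,h]$.

Let $a_k=b^{-k}\sup_{[0,h]}|R^{(k)}|$ and $D=\Delta\,(2/(bd))^s$. Since $R^{(s-1)}(w)=\mathbb E(B^{s-1}g^{(s-1)}(A+Bw))$, its oscillation on $[0,h]$ is at most $b^{s-1}(bh)^{1/2}\|g^{(s)}\|$. Hence
$$a_{s-1}\le D+\|g^{(s)}\|,\qquad a_k\le D+bh\,a_{k+1}\quad(k\le s-2).$$
It follows that $a_k\le2D+(bh)^{s-1-k}\|g^{(s)}\|$.

Choose $\lambda<\lambda_1<\nu$. Since $\mathbb E(B^k)^{1/k}\to b$, we have $|c_k|\le C(\lambda_1/\lambda)^ka_k$. Apply Lemma A.3 with $\lambda_1$ to (A.3):
$$\|g\|_\infty\le C\sum_{k<s}\lambda^{-k}a_k+C\lambda^{-s}\|g^{(s)}\|\le C^sD+C\lambda^{-s}\|g^{(s)}\| .$$
The last step uses $bh\lambda\le1/2$. The expansion (A.3) started at index $1$ gives the same bound for $g'$. □

**Proof of Theorem 4.2.** *Upper bound.* Fix $\tau<\lambda<\nu$. For large $n$ we have $s\log s\le\log n$, so
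$$(s\log s)^s\le(\log n)^s\le n^{1/2-\kappa_n}. \tag{A.4}$$
Moreover $\kappa_n\log n/s\to\infty$. Thus $n^{\kappa_n/2}$ eventually exceeds $C^s(\log n)^C$ for every fixed $C$.

There are $O(\log n)$ intervals $C_j$, and each has probability at least a constant times $1/\log n$. With probability tending to one, every $n_j$ is at least a constant times $n/\log n$. Let $\bar U_j$ be the average error in $C_j$. Let $F_j$ and $\hat F_j$ be the true and empirical distribution functions of $Z$ given $W\in C_j$. Conditionally on which observations fall in each interval, $\bar U_j^2$ and $\|\hat F_j-F_j\|^2$ have means at most $C/n_j$. Therefore, uniformly over the class,
$$\sum_j\bar U_j^2+\sum_j\|\hat F_j-F_j\|^2=O_P\big((\log n)^2/n\big). \tag{A.5}$$

Integration by parts gives $|(\hat T_j-T_j)g|\le C\|\hat F_j-F_j\|\,\|g'\|_\infty$. By (A.4) and (A.5), the resulting term can be absorbed in the left side of Lemma A.4. So, with probability tending to one, every $g\in H^s(I)$ satisfies
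$$\|g\|_\infty\le C\lambda^{-s}\|g^{(s)}\|+C^sn^{1/2-\kappa_n}\max_j|\hat T_jg| . \tag{A.6}$$
On this event the quadratic part of (4.1) is coercive on $H^s(I)$, so the minimizer exists and is unique.

Put $g=\hat\varphi_\alpha^s-\varphi$. Comparing the criterion at its minimizer with its value at $\varphi$ gives
$$\sum_j(\hat T_jg)^2+\alpha\|g^{(s)}\|^2\le4\Big(\sum_j\bar U_j^2+\alpha|I|\tau^{2s}\Big)\le C\alpha\tau^{2s}.$$
The last inequality holds with probability tending to one, by (A.5) and $\alpha=n^{\kappa_n-1}$. Substitution in (A.6) yields
$$\|g\|_\infty\le C(\tau/\lambda)^s+C^sn^{-\kappa_n/2}\le2C(\tau/\lambda)^s$$
for large $n$. Since $s/\ell_n\to1$, letting $\lambda\uparrow\nu$ proves the upper bound.

*Lower bound.* We may assume $\nu<\infty$. Fix $\lambda>\nu$ and $\epsilon>0$, and put $k=\lceil(1+\epsilon)\ell_n\rceil$. By Lemma A.3 there is a nonzero null $g\in\Phi_\lambda$. Let $q$ be its Taylor polynomial of degree $k-1$ at a point of $I$. Then
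$$\|g-q\|_\infty\le(\lambda|I|)^k/k!=o(n^{-1/2}),\qquad\|q^{(i)}\|_\infty\le\lambda^ie^{\lambda|I|}\quad(i<k).$$
Define $\varphi_0=0$ and $\varphi_1=e^{-\lambda|I|}(\tau/\lambda)^kq$. Both belong to $\Phi_\tau$. Since $Tg=0$, we have $\|T\varphi_1\|_\infty=o(n^{-1/2})$. On the other hand, $\|\varphi_1\|_\infty\asymp(\tau/\lambda)^k$.

For $i=0,1$, let $Y=T\varphi_i+\xi$, where $\xi\sim N(0,1/2)$ is independent of $(Z,W)$. Then $U=Y-\varphi_i(Z)$ satisfies $\mathbb E(U|W)=0$, and $\mathbb E(U^2|W)\le1$ for large $n$. The Kullback–Leibler divergence between the two sample laws is $n\,\mathbb E(T\varphi_1)^2\to0$.

If $\rho<\|\varphi_1\|_\infty/2$, the events $\{\|\tilde\varphi-\varphi_i\|_\infty\le\rho\}$, $i=0,1$, are disjoint. For large $n$, they cannot both have probability at least $3/4$ under their respective laws. Hence $\rho_n(I)\ge\|\varphi_1\|_\infty/2$, and
$$\liminf_n\rho_n(I)^{1/\ell_n}\ge(\tau/\lambda)^{1+\epsilon}.$$
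Let $\epsilon\downarrow0$ and $\lambda\downarrow\nu$. □
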